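# Restricted Mean Survival Times after Blind Review: Sharp Thresholds for Confidence Intervals under Simple Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The horizon of a restricted mean survival time (RMST), and sometimes the endpoint, may be settled after inspecting the pooled data without group labels. Permutation tests stay exact after such a blind review if the groups are exchangeable. Studentized permutation intervals dispense with exchangeability, but their theory assumes an analysis fixed in advance. We determine when both advantages can be had at once.

Consider $n$ patients allocated by independent coin flips, patient records with $m$ possible values, and a menu of $K$ endpoints. Endpoint and horizon are chosen by an arbitrary blinded rule, subject to fixed lower bounds on the at-risk probabilities and the variance. Put
$$k=\min\{m^{3/4},\,m^{1/2}n^{1/4},\,n\},\qquad L=\frac kn\min\{k,\,1+\log K\}.$$
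We ask for intervals that have uniform asymptotic coverage over all distributions and all such rules, and that reduce asymptotically to the studentized permutation interval under exchangeability. They exist for all menus if and only if $L\to0$. For a choice of the horizon alone this means $m=o(n^{3/2})$. For an unrestricted choice of the endpoint it means $m=o(n^{2/3})$. If $L\to\infty$ and $\min(m,\log K)=o(n)$, the optimal length under exchangeability, for the least favorable menu, has order $(L/n)^{1/2}$. The lower bounds apply to arbitrary interval procedures.

**Keywords:** blind review, closeness testing, permutation methods, post-selection inference, restricted mean survival time.

## 1 Introduction

The restricted mean survival time (RMST) summarizes a survival curve without a proportional hazards assumption. For small trials, Horiguchi and Uno (2020) compared RMSTs by a permutation test, which requires exchangeable groups. Ditzhaus, Yu and Xu (2021) removed this requirement by studentization, in the tradition of Neuhaus (1993), Janssen (1997) and Chung and Romano (2013), and obtained confidence intervals. Their horizon is fixed in advance. Their data example shows that it matters: the interval contains zero at 12 months and excludes zero at 15 and 18 months.

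A sensible horizon is hard to name before the follow-up is known. Tian et al. (2020) and Sun, Schaubel and Tchetgen Tchetgen (2025) justify particular data-driven choices. Simultaneous bands (Zhao et al., 2016; Zhai and Hu, 2026) protect every choice, in the spirit of Berk et al. (2013), but they are wider.

Permutation methods suggest a third way. Since they condition on the pooled sample, they stay exact under exchangeability whatever is decided from the unlabelled data (Edwards, 1999; Posch and Proschan, 2012). This supports the blind review described in the guideline ICH E9 (1998). But the argument needs exchangeability, the assumption that studentization was meant to remove. Without it, pooled data carry information on the labels, for example through drop-out times or side effects. Żebrowska, Posch and Magirr (2016) quantified this for sample size reassessment in a normal model with a secondary endpoint.

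In this paper we ask how much blinding is worth when nothing is assumed about how the groups differ. The analyst must then establish from the trial itself that the reviewers could not infer the labels. The answer depends on the number $m$ of possible patient records, so ties become a resource. Roughly, blinding can be certified for all but $k$ patients, with $k$ as in the abstract. In squared standard errors, simultaneous inference over $K$ endpoints costs order $\log K$. Blinding multiplies this cost by $k/n$, and the cost stops growing once $\log K$ reaches $k$.

We prove this under simple randomization, for analyses whose at-risk probabilities and variance are bounded below. There are three parts.

1. The studentized permutation interval does not survive blind review. If events can occur arbitrarily early and no observed time is zero, every departure from exchangeability leads to undercoverage for some blinded choice between two horizons.
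2. A data-driven margin restores coverage uniformly if $\min(m,\log K)=o(n)$. Exactness under exchangeability is kept, and the margin vanishes there if $L\to0$.
3. For the least favorable menu, no procedure improves on the condition $L\to0$, or on the length $(L/n)^{1/2}$ when $L\to\infty$.

The first part maximizes a conditional error, as do Proschan and Hunsberger (1995) and Żebrowska et al. (2016). The second and third parts are the main results. They draw on closeness testing of discrete distributions (Batu et al., 2013; Chan et al., 2014). In particular, $k/n$ appears as a squared Hellinger testing radius in Diakonikolas and Kane (2016). Links between testing and adaptive confidence intervals are classical (Low, 1997). A testing bound is not enough here, however, because the analyst sees the selected endpoint and might recognize it as suspicious. Our main device is a blinded selection that is *exactly independent of the unblinded data* and yet has a large true effect.

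Section 2 contains the set-up and the results. Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the appendix.

## 2 Methodology

Let $(Z_j,O_j)$, $j=1,\dots,n$, be independent and identically distributed with
$$P(Z_j=i)=\kappa_i,\qquad O_j\mid Z_j=i\ \sim\ P_i\qquad(i=1,2),$$
where $\kappa_1,\kappa_2>0$ are fixed and known. Here $Z_j$ is the group, and the *record* $O_j$ contains all other data on patient $j$. Write $\kappa=\kappa_1\wedge\kappa_2$, $\bar P=\kappa_1P_1+\kappa_2P_2$ and $w_i=\mathrm dP_i/\mathrm d\bar P$. The groups are *exchangeable* if $P_1=P_2$.

An *endpoint* maps a record to an observed time and a censoring status, $(X,\delta)\in[0,\infty)\times\{0,1\}$. An *analysis* $\theta$ consists of an endpoint and a horizon $\tau>0$. Its target is
$$\Delta_\theta=\frac1\tau\int_0^\tau\{S_1(t)-S_2(t)\}\,\mathrm dt .$$
Here $S_i$ is the product-limit function of the law of $(X,\delta)$ in group $i$. It is the survival function under independent censoring. The factor $1/\tau$ only fixes the unit.

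Let $\widehat\Delta_\theta$ be the Kaplan–Meier estimator, with curves extended horizontally where necessary. Let $\varphi_{i\theta}$ be the influence function of the estimated RMST in group $i$; see (A.2). The asymptotic variance is $\sigma_\theta^2=\sum_i\kappa_i^{-1}P_i\varphi_{i\theta}^2$, and $\widehat\sigma_\theta^2$ is its Greenwood estimator. Fix $\alpha\in(0,1/2)$ and let $z$ be the standard normal $(1-\alpha/2)$-quantile. The interval of Ditzhaus et al. (2021) is
$$I^\pi(\theta)=\big[\widehat\Delta_\theta\pm n^{-1/2}q^\pi_\theta\,\widehat\sigma_\theta\big],$$
where $q_\theta^\pi$ is the $(1-\alpha)$-quantile of $\sqrt n|\widehat\Delta_\theta|/\widehat\sigma_\theta$ under permutation of the labels. If a group is empty or $\widehat\sigma_\theta=0$, we set the statistic to $0$ and the interval to $[-1,1]$.

Fix $\gamma\in(0,1/4]$. An analysis is *regular* at $(P_1,P_2)$ if
$$P_1(X\ge\tau)\ge\gamma,\qquad P_2(X\ge\tau)\ge\gamma,\qquad \sigma_\theta\ge\gamma. \tag{1}$$
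A *blinded rule* $\widehat\theta$ is a measurable function of $O_1,\dots,O_n$ and independent random numbers whose values are regular analyses.

### 2.1 The studentized permutation interval after blind review

The part of the influence function that the reviewers can see is
$$g_\theta=w_1\varphi_{1\theta}-w_2\varphi_{2\theta}.$$

**Theorem 1.** *Fix $(P_1,P_2)$ on any record space and a finite set of regular analyses. Let $W$ be centered Gaussian with $E W_\theta W_{\theta'}=\bar P g_\theta g_{\theta'}$. Let $V_\theta\sim N(0,\sigma_\theta^2-\bar Pg_\theta^2)$ be independent of $W$. Then, with the supremum over blinded rules taking values in this set,*
$$\sup_{\widehat\theta}P\{\Delta_{\widehat\theta}\notin I^\pi(\widehat\theta)\}\ \longrightarrow\ E\max_\theta P\big(|W_\theta+V_\theta|>z\sigma_\theta\mid W\big).$$
*The limit equals $\alpha$ if the functions $g_\theta/\sigma_\theta$ all agree in $L^2(\bar P)$ up to sign. Otherwise it exceeds $\alpha$.*

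**Corollary 1.** *Consider one endpoint with $P_i(X=0)=0$ and $P_i(X\ge b)>0$ for $i=1,2$ and some $b>0$. Suppose $\bar P(X\le t,\delta=1)>0$ for all $t>0$. If $P_1\ne P_2$, there are two horizons in $(0,b]$, regular for small enough $\gamma$, for which the limit in Theorem 1 exceeds $\alpha$.*

### 2.2 A corrected permutation interval

From now on the records take values in a known set with $m=m_n$ elements. The reviewers pick an endpoint from a known *menu* of at most $K=K_n$ endpoints, together with any horizon. The value $K=\infty$ allows all endpoints. Put
$$d_n=1+\log K_n,\qquad k_n=\min\{n,\ m_n^{1/2}(m_n\wedge n)^{1/4}\},\qquad L_n=\frac{k_n(k_n\wedge d_n)}{n}.$$

An *interval procedure* $I(\theta)$ may depend on $\theta$, on the unblinded data and on its own random numbers. It does not know the rule that produced $\theta$. We call it *honest* if
$$\limsup_{n\to\infty}\ \sup_{P_1,P_2}\ \sup_{\widehat\theta}\ P\{\Delta_{\widehat\theta}\notin I(\widehat\theta)\}\le\alpha .$$
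Blind review is *free* if some honest procedure satisfies
$$I(\widehat\theta)\subset\big[\widehat\Delta_{\widehat\theta}\pm n^{-1/2}\{q^\pi_{\widehat\theta}\,\widehat\sigma_{\widehat\theta}+o_P(1)\}\big]$$
with probability tending to one, along every sequence of exchangeable laws and blinded rules.

Our correction measures how well the records separate the groups. Draw independent Poisson numbers $N_1,N_2$ with mean $\kappa n/2$. Let $U_i(o)$ count the value $o$ among the first $N_i$ records of group $i$. The statistic of Chan et al. (2014) is
$$T=\sum_o\frac{\{U_1(o)-U_2(o)\}^2-U_1(o)-U_2(o)}{U_1(o)+U_2(o)},$$
with $0/0=0$. We set $T=0$ if a group has too few records. Define
$$\widehat D=\max(T,0)+\sqrt{m\wedge n},\qquad \Lambda(x)=\frac1n\min\Big\{d_n\min\big(n,\,x+\sqrt{mx}\big),\ mx\Big\}.$$
The corrected interval is
$$I^{\rm bl}(\theta)=\big[\widehat\Delta_\theta\pm n^{-1/2}(q_\theta^\pi\widehat\sigma_\theta+\widehat b)\big],\qquad \widehat b=C_0\max\{\Lambda(\widehat D)^{1/2},\Lambda(\widehat D)^{1/5}\},$$
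with the same convention in degenerate cases.

**Theorem 2.** *There is a constant $C_0$, depending only on $\alpha,\gamma,\kappa_1$, for which the following holds for every sequence of menus.*

*(i) If $P_1=P_2$, then $I^{\rm bl}(\widehat\theta)$ has coverage at least $1-\alpha$ for every $n$ and every blinded rule.*

*(ii) If $d_n\wedge m_n=o(n)$, then $I^{\rm bl}$ is honest.*

*(iii) If $d_n\wedge m_n=o(n)$, then $\widehat b=O_P(L_n^{1/2}+L_n^{1/5})$ uniformly over exchangeable laws.*

If $L_n\to0$, the margin also vanishes under alternatives contiguous to exchangeability, so no local power is lost. Moreover, $T\le n$, so $\widehat b$ never exceeds a constant times $(d_n\wedge m_n)^{1/2}$. This is the order of a simultaneous correction.

### 2.3 Sharp thresholds

The first lower bound makes no assumption on the form or the center of the interval.

**Theorem 3.** *Suppose $L_n\to\infty$. There are a constant $c>0$ and menus of at most $K_n$ endpoints on $m_n$ record values with the following property. For every honest procedure $I$ there are exchangeable laws and nonrandom regular analyses $\theta_n$ such that*
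$$\liminf_{n\to\infty} P\big\{\operatorname{length}I(\theta_n)\ge c\,(L_n/n)^{1/2}\big\}\ge c .$$

By Theorem 2, this order is attained when $d_n\wedge m_n=o(n)$.

The second lower bound concerns the choice of the horizon alone. Let the record be $(X,\delta)$, with $X$ on the equidistant grid of $m_n/2$ points in $(0,1]$, where $m_n$ is divisible by four. Let $P_0$ be a law on $[0,1]\times\{0,1\}$ with bounded density. Let $\tau_1,\dots,\tau_J$ satisfy (1) at $(P_0,P_0)$ with strict inequalities. Denote by $G$ the Gaussian limit, under $(P_0,P_0)$, of the $J$ studentized estimators. The critical value $q_{\rm sim}$ of the simultaneous band is the $(1-\alpha)$-quantile of $\max_l|G_l|$.

**Theorem 4.** *Suppose $\liminf m_n/n^{3/2}>0$. Let $I$ be honest and let $q$ be a constant. Assume that, along every sequence of exchangeable laws on the grids that converges weakly to $P_0$,*
$$I(\tau_l)\subset\big[\widehat\Delta_{\tau_l}\pm n^{-1/2}\{q+o_P(1)\}\widehat\sigma_{\tau_l}\big]\qquad(l=1,\dots,J)$$
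*with probability tending to one. Then $q\ge q_{\rm sim}$.*

The transition is thus abrupt. For $m_n=o(n^{3/2})$ the critical value $z$ suffices under exchangeability. From the order $n^{3/2}$ on, one needs the critical value that would protect a fully unblinded choice. The two constructions together give the complete criterion.

**Corollary 2.** *Blind review is free for all sequences of menus of at most $K_n$ endpoints on $m_n$ record values if and only if $L_n\to0$. In particular:*

*(i) choosing the horizon for times recorded on the grid is free if and only if $m_n=o(n^{3/2})$;*

*(ii) choosing an arbitrary endpoint and horizon is free if and only if $m_n=o(n^{2/3})$.*

## 3 Examples

**Unequal censoring.** Ditzhaus et al. (2021) simulate equal exponential survival with unequal Weibull censoring (their Scenario S1 with C1). These laws satisfy the assumptions of Corollary 1, and $\Delta_\tau=0$ for every $\tau$. Hence, under simple randomization, some blinded choice between two horizons inflates the asymptotic type-I error of the studentized test.

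**A side effect.** Let $(X,\delta)$ have the same law in both groups. Let the record also contain a binary marker, independent of $(X,\delta)$, with frequency $p_i$ in group $i$. Put $\bar p=\kappa_1p_1+\kappa_2p_2$. The covariance of $W$ is then the fraction
$$r=\frac{\kappa_1\kappa_2(p_1-p_2)^2}{\bar p(1-\bar p)}$$
of the total covariance. For a choice among $J$ horizons, the limit in Theorem 1 becomes
$$P\big(\big|\sqrt r\max_l|G_l|+\sqrt{1-r}\,N\big|>z\big),$$
with $N$ an independent standard normal variable. It runs from $\alpha$ at $r=0$ to the error of unblinded selection at $r=1$.

**Polynomial growth.** For $m_n\asymp n^a$ and $d_n\asymp n^b$ with $a,b\ge0$, Corollary 2 reads as follows.

| Number of record values | Blind review is free for all menus |
|---|---|
| $a<2/3$ | for every $b$, and with no menu at all |
| $2/3\le a\le1$ | if and only if $b<1-3a/4$ |
| $1\le a<3/2$ | if and only if $b<3/4-a/2$ |
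| $a\ge3/2$ | never |

## 4 Discussion and remarks

Without exchangeability, the protection given by blinding depends on how finely the data are recorded. With coarse records, even the endpoint can be designed during the review at no first-order cost near exchangeability. With very fine records, arm-specific patterns such as visit schedules can reveal the labels without being reliably detectable.

The results have several limits. They assume independent allocation, with reviewers who see only the records. Known group sizes or block structures reveal more and are not covered. The lower bounds are worst-case statements: they use rules tailored to the true laws, and a particular prespecified rule or a particular menu may cost less. Coverage away from exchangeability is asymptotic. Finally, we have not optimized $C_0$ or studied the interval by simulation, so its calibration in small trials remains open.

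## Appendix A. Notation and the product-limit functional

The letters $c,C$ denote positive constants that depend only on $\alpha,\gamma,\kappa_1$ and may change from line to line. We often drop the index $n$.

An analysis sends a record to $(X/\tau,\delta)$ if $X<\tau$, and to $(1,0)$ otherwise. Call the set of such points $\mathcal E$. For a signed measure $R$ on $\mathcal E$, put
$$y_R(x)=R([x,1]\times\{0,1\}),\qquad \nu_R=R(\cdot\times\{1\}).$$
Let $\|R\|_1$ be the total variation norm. Let $\|R\|_*$ be the supremum of $|R(B\times\{\delta\})|$ over intervals $B$ and $\delta\in\{0,1\}$. For a function $f$, let $\|f\|_V$ be $\|f\|_\infty$ plus its variation in $x$, summed over $\delta$. Monotone functions are mixtures of indicators of intervals, so
$$|Rf|\le C\|R\|_*\|f\|_V. \tag{A.1}$$

Let $\mathcal M$ be the convex set of nonnegative measures $Q$ with $y_Q(1)\ge\gamma/4$ and mass at most $1/\kappa$. For $Q\in\mathcal M$ let $\mathrm dA_Q=\mathrm d\nu_Q/y_Q$, and let $S_Q$ be the corresponding product integral. Define
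$$\mu(Q)=\int_0^1S_Q,\qquad a_Q(x)=\frac{\int_x^1S_Q}{y_Q(x)-\nu_Q\{x\}},\qquad \varphi_Q(x,\delta)=-\delta a_Q(x)+\int_{[0,x]}a_Q\,\mathrm dA_Q. \tag{A.2}$$
Rescaling $Q$ leaves $\mu(Q)$ unchanged. We have $Q\varphi_Q=0$, and Greenwood's formula reads $Q\varphi_Q^2=\int a_Q^2(1-A_Q\{x\})\,\mathrm d\nu_Q$. On $[0,1)$, the functions $S_Q$, $y_Q$ and $y_Q-\nu_Q\{\cdot\}$ are bounded above and away from zero. Hence
$$c\int(1-x)^2\mathrm d\nu_Q\le Q\varphi_Q^2\le C\int(1-x)^2\mathrm d\nu_Q. \tag{A.3}$$

**Lemma 1.** *Let $Q,Q'\in\mathcal M$ and $R=Q'-Q$. Then*
$$\mu(Q')-\mu(Q)=\int_0^1R\varphi_{Q+tR}\,\mathrm dt,$$
$$\|\varphi_Q\|_V\le C,\qquad\|\varphi_{Q'}-\varphi_Q\|_\infty\le C\|R\|_*,\qquad\|\varphi_{Q'}-\varphi_Q\|_V\le C\|R\|_1 .$$

*Proof.* For $u\in[0,1]$ put $y_Q^u(x)=y_Q(x)-u\nu_Q\{x\}$. This function is linear in $Q$, nonincreasing in $x$ and at least $\gamma/4$. Treating atoms and the continuous part separately gives
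$$-\log S_Q(t)=\int_0^1\!\!\int_{[0,t]}\frac{\mathrm d\nu_Q}{y_Q^u}\,\mathrm du .$$
We may differentiate under the integrals. The derivative in direction $R$ is $\int_{[0,t]}(\mathrm d\nu_R-y_R\,\mathrm dA_Q)/y_Q^1$. By Fubini's theorem, the derivative of $\mu$ is $R\varphi_Q$. This proves the identity.

Next, $\|y_R^u\|_\infty\le C\|R\|_*$, $\|y_R^u\|_V\le C\|R\|_1$ and $\|1/y_Q^u\|_V\le C$. For functions $f,f'$, (A.1) yields
$$\sup_t\Big|\int_{[0,t]}f'\mathrm d\nu_{Q'}-\int_{[0,t]}f\,\mathrm d\nu_Q\Big|\le C\|f'-f\|_\infty+C\|f\|_V\|R\|_* .$$
The variation of the same difference is at most $C\|f'-f\|_\infty+\|f\|_\infty\|R\|_1$.

Taking $f=1/y_Q^u$ and $f'=1/y_{Q'}^u$ gives $\|S_{Q'}-S_Q\|_\infty\le C\|R\|_*$. Since $\|\cdot\|_V$ is submultiplicative, $a_Q$ and $a_Q/y_Q$ satisfy the three asserted bounds. Taking $f=a_Q/y_Q$ and $f'=a_{Q'}/y_{Q'}$ transfers them to $\varphi_Q$. ∎

Put $\sigma^2(Q_1,Q_2)=\sum_i\kappa_i^{-1}Q_i\varphi_{Q_i}^2$. By Lemma 1 and (A.1), this functional is bounded and Lipschitz for $\|\cdot\|_*$. Write $\langle e\rangle$ for the unit mass at $e$.

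**Lemma 2.** *Let $Q\in\mathcal M$ with $y_Q(1)\ge\gamma/2$. Let $Q+R$ be a random nonnegative measure of mass at most $1/\kappa$. Suppose that, with $|\zeta_j|\le C$, one of the following holds.*

*(a) $R=n^{-1}\sum_j\zeta_j\langle e_j\rangle$ with fixed $e_j$ and independent centered $\zeta_j$.*

*(b) The same, with $(\zeta_j)$ a uniform permutation of fixed numbers that sum to zero.*

*(c) $R$ is $n^{-1}\sum_j\zeta_j\langle e_j\rangle$ minus its expectation, with i.i.d. pairs $(\zeta_j,e_j)$.*

*Then, uniformly, $\|R\|_*=O_P(n^{-1/2})$ and $\mu(Q+R)-\mu(Q)=R\varphi_Q+o_P(n^{-1/2})$.*

*Proof.* Let $\mathcal F_\varepsilon=\{f:\|f\|_V\le1,\|f\|_\infty\le\varepsilon\}$. Its metric entropy at radius $\eta$, in $L^2$ of any probability measure, is at most $C/\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

In case (a), $f\mapsto\sqrt nRf$ is sub-Gaussian for the empirical $L^2$ metric, by Hoeffding's lemma. The same holds in case (b). Indeed, the $\zeta_j$ are negatively associated (Joag-Dev and Proschan, 1983), which gives the bound for functions of one sign, and Cauchy–Schwarz combines the two signs. Case (c) reduces to (a) by symmetrization. Dudley's entropy bound therefore gives
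$$E\sup_{f\in\mathcal F_\varepsilon}\sqrt n|Rf|\le C\sqrt\varepsilon .$$
The choice $\varepsilon=1$ proves the first claim. On the event $\|R\|_*\le\varepsilon=n^{-1/4}$, Lemma 1 bounds the remainder $\int_0^1R(\varphi_{Q+tR}-\varphi_Q)\,\mathrm dt$ by $C\sup_{\mathcal F_\varepsilon}|Rf|$. This proves the second claim. ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

Let $\bar P_n$ be the empirical law of the records. Define
$$R=\bar P_n-\bar P,\qquad Q_i=w_i\bar P_n=P_i+w_iR,\qquad \widehat Q_i=\frac1{n\kappa_i}\sum_j\mathbf 1\{Z_j=i\}\langle O_j\rangle .$$
Let $\mathcal B$ be generated by the records and the random numbers of the rule. Given $\mathcal B$, the labels are independent with $P(Z_j=i\mid\mathcal B)=\kappa_iw_i(O_j)$. Thus $Q_i=E(\widehat Q_i\mid\mathcal B)$.

A subscript $\theta$ on a functional or a norm means that the measures are first mapped to $\mathcal E$ by $\theta$. In particular, $\|\cdot\|_\theta$ is the norm $\|\cdot\|_*$ of the image. Then $\widehat\Delta_\theta=\mu_\theta(\widehat Q_1)-\mu_\theta(\widehat Q_2)$ and $\widehat\sigma_\theta=\sigma_\theta(\widehat Q_1,\widehat Q_2)$. We split the estimation error as
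$$\sqrt n(\widehat\Delta_\theta-\Delta_\theta)=B_\theta+Y_\theta,\qquad B_\theta=\sqrt n\{\mu_\theta(Q_1)-\mu_\theta(Q_2)-\Delta_\theta\},$$
where $B_\theta$ is $\mathcal B$-measurable.

For any bounded $f$, with the supremum over the menu and all horizons,
$$E\sup_\theta\|fR\|_\theta^2\le C\,d\,\bar Pf^2/n . \tag{B.1}$$
To see this, symmetrize and condition on the records. For each endpoint and each value of $\delta$, order the records by $X$. The supremum over intervals and horizons is at most a constant times the largest absolute partial sum. By the inequalities of Lévy and Hoeffding, each such maximum exceeds $x$ with probability at most $4\exp\{-x^2/(2\sum_jf(O_j)^2)\}$. A union bound over the $2K$ orderings gives (B.1).

If there are $m$ record values, Cauchy–Schwarz also gives
$$E\|R\|_1\le\min\{2,\sqrt{m/n}\}. \tag{B.2}$$

**Proposition 1.** *Suppose $d\wedge m=o(n)$, where $m=\infty$ is allowed. Along any sequence of laws and blinded rules,*
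$$q^\pi_{\widehat\theta}=z+o_P(1),\qquad\widehat\sigma_{\widehat\theta}=\sigma_{\widehat\theta}+o_P(1).$$
*The law of $Y_{\widehat\theta}$ given $\mathcal B$ is within $o_P(1)$ of $N(0,\rho^2_{\widehat\theta})$ in the bounded Lipschitz metric, where*
$$\rho_\theta^2=\kappa_1\kappa_2\,\bar P_n\big[w_1w_2(\varphi_{Q_1}/\kappa_1+\varphi_{Q_2}/\kappa_2)^2\big]$$
*and the influence functions are those of analysis $\theta$. Moreover, $\rho_{\widehat\theta}\le\sigma_{\widehat\theta}+o_P(1)$.*

*Proof.* By (B.1) or (B.2), $\sup_\theta\|Q_i-P_i\|_\theta=o_P(1)$. So with probability tending to one, the images of the $Q_i$ under $\widehat\theta$ satisfy the assumption of Lemma 2. Also $\sigma_{\widehat\theta}(Q_1,Q_2)=\sigma_{\widehat\theta}+o_P(1)$.

Condition on $\mathcal B$, which fixes $\widehat\theta$. Lemma 2(a) gives the claim on $\widehat\sigma$. It also shows that, up to $o_P(1)$, $Y_{\widehat\theta}$ is $n^{-1/2}$ times the conditionally centered sum of the variables
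$$\mathbf 1\{Z_j=1\}\varphi_{Q_1}(O_j)/\kappa_1-\mathbf 1\{Z_j=2\}\varphi_{Q_2}(O_j)/\kappa_2 .$$
These are bounded and conditionally independent. Their average conditional variance is $\rho^2_{\widehat\theta}$. Their average conditional second moment is $\sigma^2_{\widehat\theta}(Q_1,Q_2)$. The claims on $Y$ and $\rho$ follow from the central limit theorem.

Finally, $\bar P_n=\kappa_1Q_1+\kappa_2Q_2$. By (A.3), $\sigma_{\widehat\theta}(\bar P_n,\bar P_n)\ge c$ with probability tending to one. Apply Lemma 2(b) to the empirical laws of the permuted groups, centered at $\bar P_n$. The central limit theorem for sampling without replacement (Hájek, 1960) then shows that the permuted studentized statistic is asymptotically standard normal. Hence $q^\pi_{\widehat\theta}\to z$ in probability. ∎

*Proof of Theorem 1.* The worst rule maximizes the conditional error. So the supremum equals
$$E\max_\theta P\{\Delta_\theta\notin I^\pi(\theta)\mid O_1,\dots,O_n\}.$$
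By Lemma 2(c), $B_\theta=\sqrt nRg_\theta+o_P(1)$, so $B\to W$ in distribution. By Lemma 1 and the law of large numbers, $\rho_\theta^2\to\sigma_\theta^2-\bar Pg_\theta^2$ in probability.

For standard normal $N$, the map $(x,\rho,q)\mapsto P(|x+\rho N|>q)$ is continuous except where $\rho=0$ and $|x|=q$. The limit avoids this set almost surely. Proposition 1 and bounded convergence give the formula.

Each conditional probability in the formula has mean $\alpha$. The limit is therefore at least $\alpha$, with equality exactly when these probabilities agree almost surely. They do agree if the $\widetilde W_\theta=W_\theta/\sigma_\theta$ agree up to sign.

Conversely, the projection of the conditional probability on the second Gaussian chaos is $c(\widetilde W_\theta^2-E\widetilde W_\theta^2)$. Here $c>0$ is the second Hermite coefficient of $\mathbf 1\{|x|>z\}$. So equality forces $(\widetilde W_\theta-\widetilde W_{\theta'})(\widetilde W_\theta+\widetilde W_{\theta'})$ to be constant. Then one of the two centered Gaussian factors vanishes. ∎

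*Proof of Corollary 1.* By (A.3), $\sigma_\tau>0$ for all $\tau\in(0,b]$. Suppose the limit is $\alpha$ for every pair of horizons. Then $\bar P|g_\tau|/\sigma_\tau$ does not depend on $\tau$.

The function $\varphi_{i\tau}$ has mean zero and equals a constant $a_i\ge0$ on $\{X\ge\tau\}$. Hence
$$P_i|\varphi_{i\tau}|\le2P_i\big(|\varphi_{i\tau}|\mathbf 1\{X<\tau\}\big)\le2\sigma_\tau P_i(X<\tau)^{1/2}.$$
Letting $\tau\downarrow0$ shows that the common value of $\bar P|g_\tau|/\sigma_\tau$ is zero. So for every $\tau$ we have $a_1w_1=a_2w_2$ on $\{X\ge\tau\}$, where $a_1+a_2>0$. Integration gives $a_1P_1(X\ge\tau)=a_2P_2(X\ge\tau)>0$. Therefore
$$\frac{w_1}{P_1(X\ge\tau)}=\frac{w_2}{P_2(X\ge\tau)}\quad\text{on }\{X\ge\tau\}.$$
Letting $\tau\downarrow0$ again gives $w_1=w_2$, that is, $P_1=P_2$. ∎

## Appendix C. Proof of Theorem 2

Suppose $P_1=P_2$. Given $\mathcal B$ and the group sizes, $\widehat\theta$ is fixed and the labels are uniformly permuted. Since $\Delta_{\widehat\theta}=0$ and $I^{\rm bl}\supset I^\pi$, part (i) follows.

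For the other parts put $\lambda_i(o)=nP_i\{o\}$, $\lambda=\lambda_1+\lambda_2$ and
$$D=\sum_o\frac{(\lambda_1-\lambda_2)^2}{1+\lambda},\qquad H=\sum_o\frac{(\lambda_1-\lambda_2)^2}{\lambda}.$$
By Cauchy–Schwarz,
$$\sum_o\frac{|\lambda_1-\lambda_2|}{\sqrt{1+\lambda}}\le\sqrt{mD},\qquad n\|P_1-P_2\|_1\le\sqrt{(m+2n)D}. \tag{C.1}$$
Splitting the sum for $H$ according to whether $\lambda\ge1$ gives
$$H\le\min\{2n,\ 2D+\sqrt{2mD}\}. \tag{C.2}$$

**Step 1: the visible error.** Let $F$ be the event that $\sup_\theta\|Q_i-P_i\|_\theta\le\gamma/2$ for $i=1,2$. By (B.1) and (B.2), $P(F)\to1$ uniformly. We claim that
$$E\big(|B_{\widehat\theta}|\mathbf 1_F\big)\le C\Lambda(D)^{1/2}. \tag{C.3}$$

Put $w=w_1-w_2$. For a regular analysis $\theta$, let $\varphi_{i}^t$ be the influence function at $P_i+tw_iR$. On $F$, Lemma 1 gives
$$n^{-1/2}B_\theta=\int_0^1\big\{(wR)\varphi_{1}^t+(w_2R)(\varphi_{1}^t-\varphi_{2}^t)\big\}\,\mathrm dt .$$
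By (A.1) and the variation bounds of Lemma 1,
$$n^{-1/2}|B_\theta|\le C\|wR\|_\theta+C\|w_2R\|_\theta\big(\|P_1-P_2\|_1+\|wR\|_1\big). \tag{C.4}$$
We bound the right side in two ways.

First, $\bar Pw^2\le CH/n$. The last bracket in (C.4) is at most $(\bar P_n+2\bar P)|w|$, whose second moment is at most $9\bar Pw^2$. By (B.1) and Cauchy–Schwarz, the expected supremum of the right side is at most $C\sqrt{dH}/n$.

Second, $E|R\{o\}|\le\min\{2\bar P\{o\},(\bar P\{o\}/n)^{1/2}\}\le C\bar P\{o\}/\sqrt{1+\lambda(o)}$. With (C.1) this gives $E\|wR\|_1\le C\sqrt{mD}/n$. By (B.2) and (C.1), also $\|P_1-P_2\|_1E\|R\|_1\le C\sqrt{mD}/n$. Since $\|w_2R\|_\theta\le C\|R\|_1\le 2C$, the expected supremum is at most $C\sqrt{mD}/n$.

These two bounds and (C.2) prove (C.3).

**Step 2: estimating $D$.** Extend each group to an infinite i.i.d. sequence. This changes $T$ only on an event of probability $o(1)$, uniformly. It makes the $U_i(o)$ independent Poisson variables with means $\kappa\lambda_i(o)/2$.

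We recall the moment calculation of Chan et al. (2014, proofs of Lemmas 4 and 5). Put $\beta=(\lambda_1-\lambda_2)^2/\lambda^2$. Given $U_1(o)+U_2(o)=j\ge1$, the summand of $T$ has mean $(j-1)\beta$ and variance at most $2+4j\beta$. With $\lambda'=\kappa\lambda/2$, its unconditional mean is $\beta(\lambda'-1+e^{-\lambda'})$. Its unconditional variance is at most $2(1\wedge\lambda')+5\lambda'\beta$. Summing and using (C.2), we get
$$cD\le ET\le CD,\qquad\operatorname{Var}T\le C\{(m\wedge n)+H\}\le C\{(m\wedge n)+D\}.$$
The event $\widehat D<D/t$ requires $D>t\sqrt{m\wedge n}$. Chebyshev's inequality therefore yields, uniformly in $t\ge1$,
$$P(\widehat D<D/t)\le C/t+o(1). \tag{C.5}$$

The function $\Lambda$ is nondecreasing, and $\Lambda(tx)\le t\Lambda(x)$ for $t\ge1$. Under exchangeability $D=0$, so $\widehat D=O_P(\sqrt{m\wedge n})$.

Moreover, $\Lambda(\sqrt{m\wedge n})\le2L_n$ for large $n$. If $k<n$, this follows from $k^2=m\sqrt{m\wedge n}$ and $\sqrt{m\wedge n}\le k$. If $k=n$, then $m\ge n$, so $d=o(n)$ and $\Lambda\le d=L_n$. This proves (iii).

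**Step 3: coverage.** By (i) we may assume $D>0$. Put
$$\Lambda_0=\Lambda(D),\qquad\eta=\min(1,\Lambda_0^{1/4}),\qquad t=C_1/\eta,\qquad C_0=2C_1^{3/2},$$
with $C_1\ge1$ to be chosen. By (C.3), Markov's inequality and (C.5), outside an event of probability $C\eta/C_1+o(1)$ we have
$$|B_{\widehat\theta}|\le t\Lambda_0^{1/2},\qquad\Lambda(\widehat D)\ge\Lambda_0/t .$$
The second inequality implies $\widehat b\ge2t\Lambda_0^{1/2}$. To check this, use the exponent $1/2$ in the definition of $\widehat b$ if $\Lambda_0\ge1$, and the exponent $1/5$ otherwise.

Since $t\Lambda_0^{1/2}\ge\eta$, noncoverage then requires $|Y_{\widehat\theta}|>q_{\widehat\theta}^\pi\widehat\sigma_{\widehat\theta}+\eta$. By Proposition 1 and $\gamma\le\sigma_{\widehat\theta}\le C$, this has probability at most
$$P(|N|>z+\eta/C)+o(1)\le\alpha-c\eta+o(1).$$
The total error is at most $\alpha-c\eta+C\eta/C_1+o(1)$. For large enough $C_1$ this is at most $\alpha+o(1)$. The sequences of laws and rules were arbitrary, so (ii) follows. ∎

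## Appendix D. Proof of Theorems 3 and 4 and Corollary 2

### D.1 Two priors

We hide informative rare values among more frequent uninformative ones, as in Batu et al. (2013) and Diakonikolas and Kane (2016).

There are *sites* $s=1,\dots,m'$, each consisting of two record values $(s,+1)$ and $(s,-1)$. Independently, site $s$ is *heavy* with probability $h_s$ and then has weight $1$. Otherwise it is *light* and has weight $t_s\le1$. There may be extra record values with fixed weights. Let $\ell$ be the total weight. Both $P_1$ and $P_2$ give each site and each extra value its weight divided by $\ell$.

- Under the *null prior*, both laws split each site evenly between its two values. Thus $P_1=P_2$.
- Under an *alternative prior*, there are signs $\xi_s$, independent of the set of heavy sites. On a light site, $P_1$ uses only $(s,\xi_s)$ and $P_2$ uses only $(s,-\xi_s)$. Heavy sites are split evenly.

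For the moment, let the sample size be Poisson with mean $\ell$. Let $\mathbb P_{\rm null}$ be the law of the unblinded data under the null prior. Let $\mathbb P_e$ be their law under the alternative prior with independent signs of means $e_s$.

**Lemma 3.** *There are numbers $0\le\beta_{0s}\le Ct_s^4/h_s$ and $0\le\beta_{1s}\le Ct_s^2/h_s$, depending only on $(h_s,t_s)$, such that*
$$\int\frac{\mathrm d\mathbb P_e\,\mathrm d\mathbb P_{e'}}{\mathrm d\mathbb P_{\rm null}}=\prod_s(1+\beta_{0s}+\beta_{1s}e_se'_s).$$

*Proof.* The data at different sites are independent, and the extra values have the same law under both priors. So fix one site and drop its index. Multiply the sign of each record there by $+1$ in group 1 and by $-1$ in group 2. The labels are independent of these adjusted signs and have the same law under both priors.

Under the null prior, the probability of $j$ records with a given vector of adjusted signs is
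$$p_0\ge h\exp(-1)\,2^{-j}/j! .$$
Let $\mathbf 1_+$ and $\mathbf 1_-$ indicate that all adjusted signs are $+1$ or $-1$, respectively. Under the alternative, the probability is $p_0+f_0+ef_1$. Here $f_0=f_1=0$ for $j=0$, and otherwise
$$f_0=(1-h)\exp(-t)\frac{t^j}{j!}\Big(\frac{\mathbf 1_++\mathbf 1_-}2-2^{-j}\Big),\qquad f_1=(1-h)\exp(-t)\frac{t^j}{j!}\,\frac{\mathbf 1_+-\mathbf 1_-}2 .$$
Both functions sum to zero. Under reversal of all signs, $p_0$ and $f_0$ are even and $f_1$ is odd. This gives the product formula with $\beta_0=\sum f_0^2/p_0$ and $\beta_1=\sum f_1^2/p_0$.

In either sum, the terms with $j$ records contribute at most $C(2t^2)^j/(h\,j!)$. Since $f_0=0$ also for $j=1$, the bounds follow. ∎

In our applications $\ell\ge3n/2$ with probability tending to one. The first $n$ observations of the Poisson sample then reproduce the fixed-size experiment, up to $o(1)$ in total variation. Suppose the likelihood ratio of an alternative prior in the Poisson experiment has second moment at most a constant $\Gamma$. Let $F_n$ be any events determined by the fixed-size data and independent random numbers. Cauchy–Schwarz gives
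$$P_{\rm alt}(F_n)^2\le\Gamma\,P_{\rm null}(F_n)+o(1). \tag{D.1}$$

### D.2 Proof of Theorem 3

Theorem 3 is the case $M=1$ of the next proposition, because $L_n\le k_n\wedge d_n$.

**Proposition 2.** *Suppose $k_n\wedge d_n\to\infty$. Let $M=1$, or let $M\ge1$ be any constant if $k_n=o(n)$. There are menus of at most $K_n$ endpoints on $m_n$ record values such that, for every honest $I$, some exchangeable laws and nonrandom regular analyses $\theta_n$ satisfy*
$$\liminf P\{\operatorname{length}I(\theta_n)\ge c\,(ML_n/n)^{1/2}\}\ge c_M>0 .$$
*The constants do not depend on $I$, and $c$ does not depend on $M$.*

*Proof.* **Step 1: the menu and the prior.** For a small constant $c_0$, put
$$m'=\lfloor m/2\rfloor-1,\qquad r=\Big\lfloor\frac{k\wedge d}4\Big\rfloor,\qquad h_s=\frac{m'\wedge n}{4m'},\qquad t_s=t=\frac{Mk}{m'},\qquad\varepsilon^2=\frac{c_0r}{Mk}.$$
Add two extra record values of weight $n$ each, so that $\ell\ge2n$. Since $k\le m^{3/4}$ and $k\to\infty$, we have $t\to0$. For large $n$ also $Mk\le n$, $1\le r\le m'$ and $4^r\le K$. With probability tending to one, $\ell\le4n$ and at least $m'/2$ sites are light.

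Regard the sites as the edges of a bipartite multigraph with $r$ vertices on each side. Site $s$ joins the vertices $l(s)$ and $l'(s)$. The graph is chosen in Step 2. For $v=(v',v'')\in\{\pm1\}^r\times\{\pm1\}^r$ put
$$\chi_v(s)=v'_{l(s)}\,v''_{l'(s)} .$$

The endpoint $v$ is uncensored. It has $X=1$ on the values $(s,\chi_v(s))$ and on the first extra value, and $X=1/2$ elsewhere. Its horizon is $1$. Light sites have total probability at most $1/2$, so $P_i(X=1)\in[1/4,3/4]$ and $\sigma_v^2\ge3/16$. All these analyses are therefore regular. Under an alternative prior,
$$\Delta_v=\frac t{2\ell}\sum_{s\text{ light}}\xi_s\chi_v(s). \tag{D.2}$$

Our alternative prior first draws $v^*$ uniformly. Given $v^*$, it draws independent signs with $E(\xi_s\mid v^*)=\varepsilon\chi_{v^*}(s)$.

**Step 2: the alternative is hard to detect.** The calculation resembles those for spiked matrices (Perry et al., 2018). By Lemma 3, the second moment of the likelihood ratio is
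$$E\prod_s\{1+\beta_0+\beta_1\varepsilon^2\chi_u(s)\chi_v(s)\},$$
with independent uniform $u,v$. From $k^4\le m^2(m\wedge n)$ and $k\le m\wedge n$ we obtain
$$m'\beta_0\le CM^4,\qquad\frac{m'\beta_1\varepsilon^2}r\le\frac{Cc_0Mk}{m\wedge n}\le\frac12 .$$
For $M=1$ the last inequality holds if $c_0$ is small. If $k=o(n)$, it holds for every $M$ and large $n$, because then $k/(m\wedge n)\to0$.

Now draw all $l(s),l'(s)$ independently and uniformly. Put $\omega'=r^{-1}\sum_lu'_lv'_l$ and $\omega''=r^{-1}\sum_lu''_lv''_l$. These are independent averages of $r$ random signs. In particular, $E\exp(xr\omega'^2)\le(1-2x)^{-1/2}$ for $0\le x<1/2$. Averaged over the graph, the second moment is
$$E(1+\beta_0+\beta_1\varepsilon^2\omega'\omega'')^{m'}\le e^{m'\beta_0}E\exp\{m'\beta_1\varepsilon^2(\omega'^2+\omega''^2)/2\}\le2e^{CM^4}.$$

The expected sum of the squared vertex degrees is at most $4m'^2/r$. By Markov's inequality we can therefore fix a graph for which (D.1) holds with $\Gamma=6e^{CM^4}$ and
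$$\sum\deg^2\le12m'^2/r. \tag{D.3}$$

**Step 3: a selection independent of the data.** Work under the alternative prior. Let $\mathcal H$ be the set of heavy sites, and let $\mathcal V$ be the set of light sites that occur in the sample. Given $\mathcal H$, the labels, the sites of the records, and the signs of records at heavy sites are jointly independent of $(v^*,\xi)$. The rest of the data reveals exactly the $\xi_s$ with $s\in\mathcal V$. So the conditional law of $v^*$ given $\mathcal H$ and the unblinded data is
$$\Pi(v)\ \propto\ \prod_{s\in\mathcal V}\{1+\varepsilon\xi_s\chi_v(s)\}.$$

The expected Kullback–Leibler divergence of $\Pi$ from the uniform law is the mutual information of $v^*$ and $(\xi_s)_{s\in\mathcal V}$, given $(\mathcal H,\mathcal V)$. A sign with mean $\pm\varepsilon$ has divergence at most $\varepsilon^2$ from a fair sign. Hence
$$E\,\mathrm{KL}(\Pi\,\|\,\text{uniform})\le\varepsilon^2E|\mathcal V|\le\varepsilon^2Mk=c_0r .$$

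Marton's (1986) inequality states that any law $\Pi$ on $\{\pm1\}^{p}$ can be coupled with the uniform law so that the expected Hamming distance is at most $\{p\,\mathrm{KL}(\Pi\,\|\,\text{uniform})/2\}^{1/2}$. Fix such a coupling, with $p=2r$, for each of the finitely many possible $\Pi$. Draw $\widehat v$ from the conditional law of its second component, given that the first equals $v^*$. This selection has three properties.

(a) For fixed $(\mathcal H,v^*,\xi)$, it is a blinded rule. Indeed, $\Pi$ then depends on the data only through $\mathcal V$.

(b) Given $\mathcal H$ and the unblinded data, $v^*$ has law $\Pi$, so $\widehat v$ is uniform. Under the prior, $\widehat v$ is thus uniform and independent of the unblinded data.

(c) By Jensen's inequality, the Hamming distance between $\widehat v$ and $v^*$ has mean at most $\sqrt{c_0}\,r$.

**Step 4: the selected effect is large.** By (c), the Hamming distance is at most $r/768$ except with probability $768\sqrt{c_0}$. In that case, (D.3) and Cauchy–Schwarz show that $\chi_{\widehat v}$ and $\chi_{v^*}$ differ on at most $m'/8$ sites. If at least $m'/2$ sites are light, it follows that
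$$\sum_{s\text{ light}}\chi_{v^*}(s)\chi_{\widehat v}(s)\ge m'/4 .$$
Hoeffding's inequality, applied given $(\mathcal H,v^*)$, gives
$$E\max_v\Big|\sum_{s\text{ light}}\{\xi_s-\varepsilon\chi_{v^*}(s)\}\chi_v(s)\Big|\le C\sqrt{m'r}=o(\varepsilon m'),$$
because $\varepsilon^2m'/r=c_0/t\to\infty$. By (D.2), with probability at least $1-768\sqrt{c_0}-o(1)$,
$$\Delta_{\widehat v}\ \ge\ \Delta^*:=\frac{\varepsilon Mk}{64n}=\frac{\sqrt{c_0rMk}}{64n}\ \ge\ c\,(ML_n/n)^{1/2}.$$

**Step 5: conclusion.** The mirrored selection $\widehat v^-=(-\widehat v',\widehat v'')$ is also a blinded rule, and $\Delta_{\widehat v^-}=-\Delta_{\widehat v}$. By honesty and Step 4, each of the events
$$I(\widehat v)\cap[\Delta^*,\infty)\ne\emptyset,\qquad I(\widehat v^-)\cap(-\infty,-\Delta^*]\neq\emptyset$$
has probability at least $1-\alpha-768\sqrt{c_0}-o(1)$. By (b), the pairs $(\widehat v,\text{data})$ and $(\widehat v^-,\text{data})$ have the same law. So, for a uniform $v$ independent of the data,
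$$P_{\rm alt}\{\operatorname{length}I(v)\ge2\Delta^*\}\ge1-2\alpha-1536\sqrt{c_0}-o(1).$$
Choose $c_0$ so that the right side is at least $(1-2\alpha)/2$ for large $n$. By (D.1), the same event has probability at least $(1-2\alpha)^2/(4\Gamma)-o(1)$ under the null prior. Some exchangeable law and some fixed $v$ attain at least this average. ∎

### D.3 Proof of Theorem 4

Form the sites by pairing adjacent grid times with the same censoring status. Each site corresponds to a time interval of length $4/m$. Let $p_s=O(1/m)$ be its $P_0$-probability, and discard sites with $p_s=0$. Fix $\eta\in(0,1)$ and take
$$h_s=\eta np_s,\qquad t_s=2np_s,$$
with no extra values and with independent fair signs. Both quantities tend to zero uniformly in $s$. Moreover,
$$\sum_st_s^4/h_s=O\{n^3/(\eta m^2)\}=O(1).$$
So Lemma 3 gives (D.1) with a finite $\Gamma$.

Consider a time interval and a status. The total weight of the corresponding sites, divided by $n$, has variance $O(1/n)$. Its mean converges to $2+\eta$ times the corresponding $P_0$-probability. Hence $\ell/n\to2+\eta$ in probability. Under both priors, the distribution functions of $P_1$ and $P_2$ converge uniformly to that of $P_0$, in probability. In particular, the $J$ horizons are regular with probability tending to one.

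Fix $\varepsilon>0$. By assumption, the event
$$I(\tau_l)\subset\big[\widehat\Delta_{\tau_l}\pm n^{-1/2}(q+\varepsilon)\widehat\sigma_{\tau_l}\big]\quad\text{for all }l$$
has probability tending to one under the null prior. By (D.1), the same is true under the alternative prior.

Now work under the alternative prior. Put $G_{nl}=(B_{\tau_l}+Y_{\tau_l})/\sigma_{\tau_l}$. By Lemma 1, Lemma 2(c) and the central limit theorem, $G_n\to G$ in distribution. On light sites $w_1w_2=0$, and heavy sites have total probability at most $\eta+o_P(1)$. So in Proposition 1 we have $\rho_{\tau_l}^2\le C\eta+o_P(1)$.

For given $(P_1,P_2)$, let the blinded rule choose the index $\widehat l$ that maximizes $|B_{\tau_l}|/\sigma_{\tau_l}$. Then
$$|G_{n\widehat l}|\ge\max_l|G_{nl}|-2\max_l|Y_{\tau_l}|/\sigma_{\tau_l}.$$
Honesty therefore implies
$$\alpha\ \ge\ P\big(\max_l|G_l|>q+3\varepsilon\big)-CJ\eta/\varepsilon^2 .$$
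Let $\eta\downarrow0$ and then $\varepsilon\downarrow0$. This gives $P(\max_l|G_l|>q)\le\alpha$, so $q\ge q_{\rm sim}$. ∎

### D.4 Proof of Corollary 2

Suppose $L_n\to0$. If $d\wedge m$ were of order at least $n$ along a subsequence, then $L_n$ would be of order at least $\sqrt n$ there. So $d\wedge m=o(n)$, and Theorem 2 shows that blind review is free.

Otherwise, pass to a subsequence on which $L_n$ is bounded away from zero and $k_n/n$ converges. The preceding proofs apply along subsequences.

If the limit of $k_n/n$ is positive, then $\liminf m_n/n^{3/2}>0$. Apply Theorem 4 with $4\lfloor m_n/4\rfloor$ record values, uncensored uniform times on $[0,1]$, and the horizons $1/4$ and $1/2$. These satisfy (1) strictly. The two estimators are not perfectly correlated, so $q_{\rm sim}>z$. By Proposition 1, a free procedure would have $q=z$, which is impossible.

If $k_n/n\to0$, then $k_n\wedge d_n\to\infty$, and Proposition 2 applies with any $M$. Under exchangeability, a free procedure has length at most $C/\sqrt n$ with probability tending to one, where $C$ does not depend on $M$. For large enough $M$ this contradicts Proposition 2.

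For $K=1$ we have $L_n=k_n/n$. This tends to zero exactly when $m_n=o(n^{3/2})$, and the lower bound in this case was obtained on the grid. This proves (i). For $K=\infty$ we have $L_n=k_n^2/n$, which tends to zero exactly when $m_n=o(n^{2/3})$. A procedure that makes blind review free for the menu of all endpoints does so for every smaller menu. This proves (ii). ∎
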